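# Multiplicative Updates for the Prunings of Arbitrary Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruning of a digraph is a set of edges that every source-to-sink path meets exactly once. On series parallel and planar digraphs, path kernels implement the multiplicative update over all $N$ prunings, which gives regret $\ln N$. On general digraphs the kernel is #P-hard. We replace it by the expected weight of the heaviest pruning under a sparse random perturbation, and obtain regret $12\ln N+O(1)$ in polynomial time on every digraph. No algorithm does better than $\ln N$ on any digraph, and attaining exactly $\ln N$ is #P-hard. For bounded factors, two minimum cuts per trial suffice for regret $O(\ln N)$. Finally we allow arbitrary initial weights of product form, and recover the guarantee of the multiplicative update up to a factor $O(\log^2 m)$, where $m$ is the number of edges.

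## 1 Introduction

Consider a digraph $G$ with a source, a sink and $m$ edges that is used as a decision graph. An instance travels along a source-to-sink path, and each edge on the way offers a prediction. A *pruning* is an edge set $R$ that meets every such path exactly once, and it predicts as the edge it meets. Let $N$ be the number of prunings. Positive edge weights $v_e$ induce weights of product form on the prunings:

$$w_R=\frac1K\prod_{e\in R}v_e,\qquad K=\sum_R\prod_{e\in R}v_e .$$

The direct algorithm keeps one weight per pruning and updates it multiplicatively. Its regret against $R$ is at most $\ln(1/w_R)$ for any number of trials. For uniform weights this is $\ln N$.

Takimoto and Warmuth [TW02, Theorem 1] show how to carry out the normalized multiplicative update on the syntax tree of a series parallel digraph. Applied to the dual digraph, their theorem simulates the direct algorithm for prunings. Efficient simulations are also known for trees [HS97] and planar digraphs [TW99]. When the experts are paths, these restrictions can be dropped, since Weight Pushing works on any digraph. When the experts are prunings, the restrictions are essential. Computing $K$ is #P-hard in general [PB83], and approximating it is as hard as approximately counting the independent sets of a bipartite graph [DGGJ04]. Later kernelized algorithms [FLLK22, FMJ+25] also need an efficiently computable kernel.

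The closest earlier result for general digraphs is the specialist algorithm [FSSW97], which has regret at most $|R|\ln(m/|R|)$. For the square loss, one can also run the Online Newton Step [HAK07] on the convex hull of the prunings, with regret $O(n\log T)$ for $n$ nodes and $T$ trials. Both bounds can be far above $\ln N$. We know of no earlier polynomial time algorithm with regret $O(\ln N)$ on all digraphs.

In this paper we remove the restriction on the digraph. We prove the following for every $G$.

1. Regret $12\ln N+O(1)$ is attainable in polynomial time. This is optimal on $G$ up to the constant.
2. For the square loss, expected regret $O(\ln N)$ is attainable in almost linear time per trial. This is again optimal on $G$ up to the constant.
3. For arbitrary edge weights, regret $O(\log^2m)\,(1+\ln(1/w_R))$ is attainable in polynomial time.

Our algorithms can be combined with that of [TW02] so that series parallel components are treated exactly. Their guarantee is then the special case in which nothing else is left of the digraph. On general digraphs we need more time per trial than they do.

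Several ingredients are borrowed. Following a perturbed leader, and analyzing it by shifting the noise, are from [KV05]. Treating the expected maximum as a potential and bounding the diagonal of its Hessian are from [ALST14, ALT15]. Expected maxima serve as substitutes for the logarithm of a count in [BS07, HJ12]. Only a separating set of coordinates is perturbed in [SKS16], and our Property 2 below is a combinatorial form of the approximability condition of [WHMA22]. Path covers [HPG15], random spanning trees [CGVZ13] and dyadic segments of a tree traversal [HR19] have been used for predicting the labels of graph nodes. Our contribution is a choice of perturbations for prunings that is stable enough to imitate the multiplicative update, yet costs little more than $\ln(1/w_R)$.

The next section describes prunings and the on-line protocol. Section 3 introduces the substitute for the kernel. We apply it with path covers in Section 4 and with spanning trees in Section 5. Section 6 contains the lower bounds.

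## 2 Preliminaries

Let $G$ have source $s$, sink $z$ and $n\ge1$ further nodes, called inner nodes. Parallel edges are allowed. A *path* runs from $s$ to $z$ unless stated otherwise, and every node lies on a path. We may take $G$ to be acyclic. Indeed, if paths can repeat edges, then no edge on a cycle belongs to a pruning, and the strongly connected components can be contracted.

In [TW02] prunings are introduced as minimal cuts, and on series parallel digraphs these meet every path exactly once. We use the latter property as the definition, since it gives each pruning a unique prediction. We write $[\cdot]$ for an indicator and $\theta(R)=\sum_{e\in R}\theta_e$. Operations on real numbers and draws from standard distributions have unit cost.

An *ideal* is a node set $I$ that contains $s$, omits $z$, and contains all predecessors of its members.

**Lemma 1.** *Mapping an ideal $I$ to the set $R$ of edges leaving it is a bijection between ideals and prunings. For every edge $e=(u,u')$,*

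$$[e\in R]=[u\in I]-[u'\in I].\tag{1}$$

*Proof.* A path leaves an ideal once and cannot return, so $R$ is a pruning and (1) holds. Conversely, let $R$ be a pruning. All routes from $s$ to a node $u$ contain the same number of edges of $R$, zero or one, because they can all be completed by the same route from $u$ to $z$. Let $I$ consist of the nodes for which this number is zero. Then (1) holds, so $I$ is an ideal whose leaving edges form $R$. Finally, (1) and $s\in I$ determine $I$. □

By (1), $\theta(R)$ is a sum of node weights over $I$. Maximizing a sum of real node weights, subject to constraints of the form "if $u$ is chosen then so is $u'$", is the maximum closure problem. It is solved by one minimum cut [Pic76]. So one minimum cut finds a heaviest pruning, even if some edges are prescribed or forbidden.

Trial $t=1,2,\dots$ of the on-line problem has three steps.

1. Nature, knowing the past, fixes a path $P_t$ and factors $b_{t,e}\ge0$ for $e\in P_t$. It reveals $P_t$.
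2. The algorithm outputs a probability vector $\boldsymbol q_t$ on the edges of $P_t$.
3. The factors are revealed, and the algorithm incurs loss $-\ln(\boldsymbol q_t\cdot\boldsymbol b_t)$.

Let $b_{t,R}$ be the factor of the edge in $P_t\cap R$. We assume that some pruning receives only positive factors. The regret against $R$ is

$$\mathrm{Reg}_T(R)=\sum_{t=1}^T\bigl(\ln b_{t,R}-\ln(\boldsymbol q_t\cdot\boldsymbol b_t)\bigr).$$

This protocol covers the prediction problem. Suppose that edge $e$ predicts $x_{t,e}$ and that predicting $x$ costs $L_t(x)$. Predict $\sum_eq_{t,e}x_{t,e}$ and put $b_{t,e}=\exp(-\eta L_t(x_{t,e}))$. If $\exp(-\eta L_t)$ is concave, then the total loss exceeds that of $R$ by at most $\mathrm{Reg}_T(R)/\eta$. One can take $\eta=1$ for the log loss and $\eta=1/2$ for the square loss on $[0,1]$.

## 3 A Perturbed Kernel

A *scheme* consists of an edge set $F$ and a possibly empty family $\mathcal B$ of subsets of $F$, called *blocks*. We ask for two properties, the second with a parameter $r$.

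1. When directions are ignored, $F$ connects all nodes and each block is connected.
2. For every pruning $R$ and every $e\in R$ there is a set of at most $r$ *guards*. Each guard is an edge of $R\cap F$ or a block disjoint from $R$. Every pruning that contains the guard edges and is disjoint from the guard blocks contains $e$.

Each $f\in F$ receives a Gumbel variable $g_f$ of mean zero. Its density is $\exp(-x-\gamma-\exp(-x-\gamma))$, where $\gamma$ is Euler's constant. Each block $B$ receives an exponential variable $h_B$ of mean one. All variables are independent. Both densities satisfy

$$\rho(x+\sigma)\ge\exp(-\sigma)\rho(x)\qquad\text{for all }x\text{ and all }\sigma\ge0.\tag{2}$$

Fix a scale $\lambda>0$. Let $\theta_e\in[-\infty,\infty)$ be edge weights with $\theta(R)$ finite for some $R$. Define

$$S(R)=\theta(R)+\lambda\sum_{f\in R\cap F}g_f-\lambda\sum_{B:\,B\cap R\ne\emptyset}h_B,\qquad\Psi(\boldsymbol\theta)=\mathbb E\max_RS(R).$$

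The function $\Psi$ takes the place of the logarithm of the kernel. By (1) and Property 1, $R\cap F$ determines $R$. So the maximizer of $S$ is almost surely unique, and we call it the *leader*.

One minimum cut finds the leader. Since a block $B$ is connected, it meets $R$ exactly when $I$ contains some but not all of its nodes. So we add two nodes to the closure problem for each block. One has weight $-\lambda h_B$ and must be chosen if any node of $B$ is chosen. The other has weight $\lambda h_B$ and may be chosen only if all nodes of $B$ are chosen.

The next lemma says that $\Psi$ responds to factors on a path no more strongly than a log-sum does.

**Lemma 2.** *Let $P$ be a path, let $p_e$ be the probability that the leader for $\boldsymbol\theta$ contains $e$, and put $a=2r/\lambda$. For every vector $\boldsymbol y$ that vanishes outside $P$,*

$$\Psi(\boldsymbol\theta+\boldsymbol y)-\Psi(\boldsymbol\theta)\le\frac1a\ln\sum_{e\in P}p_e\exp(ay_e).$$

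*Entries $y_e=-\infty$ are allowed if some pruning keeps a finite weight.*

*Proof.* By monotone convergence it suffices to treat $\boldsymbol y\in\mathbb R^P$.

We first check smoothness. Summing (1) with signs along a route in $F$ from $u$ to $z$ expresses $[u\in I]$ linearly in the indicators $[f\in R]$, $f\in F$. The same is then true of every $[e\in R]$. So adding $\boldsymbol y$ to $\boldsymbol\theta$ amounts to translating $\boldsymbol g$ by a linear function of $\boldsymbol y$. The maximum score, averaged over the $h_B$, is Lipschitz in $\boldsymbol g$, and the Gumbel density is a Schwartz function. Hence $\boldsymbol y\mapsto\Psi(\boldsymbol\theta+\boldsymbol y)$ is smooth.

The gradient of this function is the vector $\boldsymbol p(\boldsymbol y)$ of probabilities with which the leader contains the edges of $P$. Let $H$ be its Hessian at $\boldsymbol y$. The rows of $H$ sum to zero, because $\sum_{e\in P}p_e(\boldsymbol y)=1$. For distinct $e,e'\in P$, no pruning contains both edges. So raising $y_{e'}$ cannot raise $p_e$, and $H_{ee'}\le0$.

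Now we bound the diagonal. Fix $R\ni e$ and a value of the noise for which $R$ is the unique leader. Lower $y_e$ by $\sigma$, and add $\sigma/\lambda$ to the variable of each guard of $(R,e)$. Consider the lead of $R$ over another pruning $R'$. No guard decreases this lead. Lowering $y_e$ decreases it by $\sigma$ if $e\notin R'$, and leaves it unchanged otherwise. But if $e\notin R'$, then by Property 2 some guard increases the lead by $\sigma$. Thus $R$ remains the leader.

By (2), the shifted noise has at least $\exp(-r\sigma/\lambda)$ times the original density. Integrating, and summing over $R\ni e$, gives

$$p_e(\boldsymbol y-\sigma\boldsymbol 1_e)\ge\exp(-r\sigma/\lambda)\,p_e(\boldsymbol y).$$

Letting $\sigma\to0$ yields $H_{ee}\le(r/\lambda)p_e(\boldsymbol y)$. Hence, for any $\boldsymbol\xi\in\mathbb R^P$ with mean $\bar\xi$ under $\boldsymbol p(\boldsymbol y)$,

$$\boldsymbol\xi^\top H\boldsymbol\xi=\sum_{\{e,e'\}}|H_{ee'}|(\xi_e-\xi_{e'})^2\le2\sum_eH_{ee}(\xi_e-\bar\xi)^2\le a\operatorname{Var}_{\boldsymbol p(\boldsymbol y)}(\xi).\tag{3}$$

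It remains to integrate (3). For $\tau\in[0,1]$ put

$$y_e(\tau)=\frac1a\ln\bigl(1-\tau+\tau\exp(ay_e)\bigr),\qquad\varphi(\tau)=a\bigl(\Psi(\boldsymbol\theta+\boldsymbol y(\tau))-\Psi(\boldsymbol\theta)\bigr).$$

With $\xi_e=ay_e'(\tau)$ we have $ay_e''(\tau)=-\xi_e^2$. So $\varphi'=\bar\xi$, and by (3)

$$\varphi''=\frac1a\boldsymbol\xi^\top H\boldsymbol\xi-\sum_ep_e(\boldsymbol y(\tau))\,\xi_e^2\le-(\varphi')^2.$$

Therefore $\exp\varphi$ is concave, and $\exp\varphi(1)\le1+\varphi'(0)=\sum_ep_e\exp(ay_e)$. □

All our algorithms use the same edge update. For $0<\alpha<1$ let

$$c(\alpha)=\ln\mathbb E\exp(\alpha g_f)=\ln\Gamma(1-\alpha)-\gamma\alpha .$$

Put $b_{t,e}=1$ for $e\notin P_t$, and define

$$\theta_{1,e}=\frac\lambda\alpha\bigl(\ln v_e-c(\alpha)[e\in F]\bigr),\qquad\theta_{t+1,e}=\theta_{t,e}+\ln b_{t,e}.\tag{4}$$

Note that (4) does not involve $K$. Write $\Delta_t=\Psi(\boldsymbol\theta_{t+1})-\Psi(\boldsymbol\theta_t)$ and

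$$D(R)=\frac\lambda\alpha\Bigl(\ln\frac1{w_R}+c(\alpha)|R\cap F|\Bigr)+\lambda\,\bigl|\{B:B\cap R\ne\emptyset\}\bigr| .$$

**Lemma 3.** *For all $T$ and $R$, we have $\sum_{t=1}^T(\ln b_{t,R}-\Delta_t)\le D(R)$.*

*Proof.* The block terms of $S$ are non-positive. So at $\boldsymbol\theta_1$, Jensen's inequality gives

$$\exp\bigl(\alpha\Psi(\boldsymbol\theta_1)/\lambda\bigr)\le\sum_R\mathbb E\exp\bigl(\alpha S(R)/\lambda\bigr)\le\sum_R\prod_{e\in R}v_e=K.$$

At $\boldsymbol\theta_{T+1}$, the expected maximum is at least the expected score of $R$:

$$\Psi(\boldsymbol\theta_{T+1})\ge\frac\lambda\alpha\bigl(\ln(Kw_R)-c(\alpha)|R\cap F|\bigr)+\sum_{t=1}^T\ln b_{t,R}-\lambda\,\bigl|\{B:B\cap R\ne\emptyset\}\bigr| .$$

Subtracting $\Psi(\boldsymbol\theta_1)\le(\lambda/\alpha)\ln K$ proves the claim. □

If $\lambda=2r$, the two lemmas show that outputting the leader probabilities $\boldsymbol p_t$ on $P_t$ gives regret at most $D(R)$. The *sampling algorithm* estimates these probabilities. In trial $t$ it draws $k_t=|P_t|\,t(t+1)$ independent leaders for $\boldsymbol\theta_t$. If $n_e$ of them contain $e$, it outputs

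$$q_{t,e}=\frac{n_e+1}{k_t+|P_t|}.$$

**Lemma 4.** *Let $\lambda=2r$. With probability at least $1-\delta$, the sampling algorithm satisfies $\mathrm{Reg}_T(R)\le D(R)+1+\ln(1/\delta)$ for all $T$ and $R$.*

*Proof.* Put $X_t=(\boldsymbol p_t\cdot\boldsymbol b_t)/(\boldsymbol q_t\cdot\boldsymbol b_t)$. By Lemmas 2 and 3, $\mathrm{Reg}_T(R)\le D(R)+\sum_{t\le T}\ln X_t$.

Condition on the past and on $P_t,\boldsymbol b_t$, and let $\pi_e=p_{t,e}b_{t,e}/(\boldsymbol p_t\cdot\boldsymbol b_t)$. Convexity of $1/x$ gives $X_t\le\sum_e\pi_e\,p_{t,e}/q_{t,e}$. Since $n_e$ is binomial,

$$\mathbb E\,\frac{p_{t,e}}{n_e+1}=\frac{1-(1-p_{t,e})^{k_t+1}}{k_t+1}\le\frac1{k_t+1}.$$

Hence $\mathbb EX_t\le1+|P_t|/k_t\le\exp\bigl(\frac1{t(t+1)}\bigr)$. So $\prod_{t\le T}X_t\exp\bigl(-\frac1{t(t+1)}\bigr)$ is a non-negative supermartingale starting at one. It ever exceeds $1/\delta$ with probability at most $\delta$, and $\sum_t\frac1{t(t+1)}=1$. □

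## 4 Perturbing a Path Cover

### 4.1 Regret of Optimal Order

We need a scheme in which both $r$ and $|R\cap F|$ are small. Perturbing all edges gives $r=1$, but $|R|$ can be much larger than $\ln N$.

Let the *width* $\omega$ be the largest number of inner nodes of which none can reach another. Distinct subsets of such a set generate distinct ideals, so

$$\omega\le\log_2N.\tag{5}$$

By Dilworth's theorem [Dil50], the inner nodes can be partitioned into $\omega$ chains of the reachability order, and bipartite matching finds such a partition. Extend the chains to paths $Q_1,\dots,Q_\omega$. The *cover scheme* takes for $F$ the union of these paths and has no blocks. Property 1 is clear. A pruning meets each $Q_i$ once, so

$$|R\cap F|\le\min\{|R|,\omega\}.\tag{6}$$

The paths cover all nodes but may miss most edges. Nevertheless two guards are enough.

**Lemma 5.** *The cover scheme has Property 2 with $r=2$.*

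*Proof.* Let $e=(u,u')\in R$. Choose covering paths $Q$ through $u$ and $Q'$ through $u'$, and take as guards the edges in $R\cap Q$ and $R\cap Q'$. The ideal of $R$ contains $u$ and omits $u'$. So the first guard comes after $u$ on $Q$, and the second comes before $u'$ on $Q'$. If a pruning contains both guards, then its ideal also contains $u$ and omits $u'$. By (1) the pruning contains $e$. □

Now we can prove the main result.

**Theorem 1.** *Run the sampling algorithm with the cover scheme, $\lambda=4$ and $\alpha=1/2$. For every digraph and all edge weights, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T(R)\le8\ln\frac1{w_R}+2.3\min\{|R|,\omega\}+1+\ln\frac1\delta$$

*for all $T$ and $R$. If all $v_e=1$, the bound is at most $12\ln N+1+\ln(1/\delta)$. Trial $t$ takes $|P_t|\,t(t+1)$ minimum cut computations.*

*Proof.* We have $c(1/2)=(\ln\pi-\gamma)/2<0.284$. The first bound follows from Lemmas 4 and 5 and (6). If all $v_e=1$, then $w_R=1/N$. The second bound follows from (5) and $8+2.3/\ln2<12$. □

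To see the gain over the specialist algorithm, take $\omega+1$ layers of $\omega$ nodes each. Join consecutive layers completely, join $s$ to the first layer, and join the last layer to $z$. Then $N=1+(\omega+1)(2^\omega-1)$, so Theorem 1 gives regret $O(\omega)$.

The specialist algorithm keeps a weight per edge, normalizes the weights on $P_t$, and changes no others. Present the $\omega^2$ paths that use position $i$ in the odd layers and position $j$ in the even layers. Choose one of the $\omega$ levels of edges between layers, and give factor one to this level and zero to all other edges. No edge between layers is used twice, so each still has its initial weight when it is used. By Jensen's inequality, the loss per trial averaged over the choice of level is at least $\ln\omega$. So for any initial weights, some level forces regret at least $\omega^2\ln\omega$.

### 4.2 Two Cuts per Trial

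The growing sample size is needed only for unbounded factors. Suppose that $\ln b_{t,e}\in[-1,0]$, as is the case for the square loss. Use the cover scheme with $\lambda=10$ and $\alpha=1/2$. In each trial draw two independent leaders, and let each put mass $1/2$ on its edge in $P_t$.

**Theorem 2.** *For factors with $\ln b_{t,e}\in[-1,0]$, this algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}_T(R)\le20\ln\frac1{w_R}+5.7\min\{|R|,\omega\}$$

*for all $T$ and $R$. If all $v_e=1$, the bound is at most $29\ln N$.*

*Proof.* Condition on the past and on $P_t,\boldsymbol b_t$. Let $Y,Y'$ be the logarithms of the factors of the two sampled edges. They are independent and identically distributed, with mean $\mu$ and variance $V$, say.

For $|x|\le1/2$ we have $\ln\cosh x\ge x^2/2-x^4/12\ge\frac{23}{48}x^2$. Therefore

$$\mathbb E\ln(\boldsymbol q_t\cdot\boldsymbol b_t)=\mathbb E\Bigl[\frac{Y+Y'}2+\ln\cosh\frac{Y-Y'}2\Bigr]\ge\mu+\frac{23}{96}V.$$

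Apply Lemma 2 with $a=0.4$. Since $\exp(ax)\le1+ax+(\exp(a)-1-a)x^2$ for $|x|\le1$,

$$\Delta_t\le\frac1a\ln\mathbb E\exp(aY)\le\mu+\frac{\exp(a)-1-a}{a}V\le\mu+0.23V.$$

Thus $\mathbb E\ln(\boldsymbol q_t\cdot\boldsymbol b_t)\ge\Delta_t$, and Lemma 3 gives $\mathbb E\,\mathrm{Reg}_T(R)\le D(R)$. Now use (5) and (6). □

The cuts need little precision. Suppose that $R$ is the leader, and add $\sigma/\lambda$ to $g_f$ for all $f\in R\cap F$. Every other pruning misses one of these edges, so $R$ now leads by at least $\sigma$. By (2), the leader therefore leads by at least $\sigma$ with probability at least $1-\omega\sigma/\lambda$. In that event, rounding the perturbed edge weights to multiples of $\sigma/m$ does not change the leader. With $\sigma=1/(\omega t(t+1))$, rounding adds at most $1/5$ to the total expected regret.

For $v_e=1$ the rounded weights have $O(\log(mt))$ bits in expectation. A minimum cut with integer capacities at most $U$ can be found in time $m^{1+o(1)}(\log U)^{O(1)}$ [CKL+22]. So trial $t$ takes expected time $m^{1+o(1)}(\log(mt))^{O(1)}$.

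### 4.3 The Leading Constant

When prunings have few edges, the constant in front of $\ln(1/w_R)$ can be brought close to one. Let $F$ contain all edges, use no blocks, and put $\lambda=1$ and $\alpha=1/(1+\varepsilon)$. In trial $t$ draw $g_f$ for $f\notin P_t$ only. For $e\in P_t$, let $M_e$ be the largest score of a pruning containing $e$, with the term $g_e$ omitted. Such a pruning has no other edge on $P_t$, so one minimum cut finds $M_e$. Output $q_{t,e}$ proportional to $\exp(M_e)$.

**Theorem 3.** *For every $\varepsilon>0$ and arbitrary factors, this algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}_T(R)\le(1+\varepsilon)\Bigl(\ln\frac1{w_R}+|R|\ln\bigl(1+\tfrac1\varepsilon\bigr)\Bigr)$$

*for all $T$ and $R$. Trial $t$ takes $|P_t|$ minimum cut computations.*

*Proof.* The maximum of $M_e+g_e$ over $e\in P_t$ is distributed as $\ln\sum_e\exp(M_e)$ plus a Gumbel variable of mean zero. Applying this before and after the update gives

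$$\Delta_t=\mathbb E\Bigl[\ln\sum_eb_{t,e}\exp(M_e)-\ln\sum_e\exp(M_e)\Bigr]=\mathbb E\ln(\boldsymbol q_t\cdot\boldsymbol b_t).$$

By Lemma 3 the expected regret is at most $D(R)$. Since $\Gamma(1-\alpha)=\Gamma(2-\alpha)/(1-\alpha)\le1/(1-\alpha)$, we have $c(\alpha)\le\ln(1+1/\varepsilon)$. □

In particular, expected regret $(1+o(1))\ln N$ is attainable on any family of digraphs with $\max_R|R|=o(\ln N)$.

## 5 Allowing Arbitrary Initial Weights

### 5.1 Spanning Trees

If the initial weights are very concentrated, then $\min\{|R|,\omega\}$ can be much larger than $\ln(1/w_R)$. In this case we adapt $F$ to the weights. Spanning trees below ignore edge directions. The next lemma is in the spirit of spanning trees with low crossing number [CW89], but here the number of crossings is controlled by the weight of the pruning.

**Lemma 6.** *For any weights of product form there is a distribution on spanning trees $F$ such that, for every pruning $R$,*

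$$\mathbb E|R\cap F|\le1+4\log_2(1/w_R).$$

*Proof.* Let $\nu$ be any distribution on prunings, and put $x_e=\nu(e\in R)$. By the minimax theorem it suffices to find a spanning tree $F$ with

$$\sum_{e\in F}x_e\le1+4\,\mathbb E_\nu\log_2(1/w_R).\tag{7}$$

We take a minimum spanning tree for the lengths $x_e$.

Choose $J$ so that every positive $x_e$ exceeds $2^{-J}$. For $0\le j\le J$, let $\Pi_j$ be the partition of the nodes into the components formed by the edges with $x_e\le2^{-j}$. Then $\Pi_0$ has one part, and each partition refines the previous one. Order the nodes with $s$ first and $z$ second, and let each part be represented by its first node. Let $j(u)$ be the first level at which $u$ is a representative, if there is one. It remains a representative at all later levels.

Let $U$ be the set of inner nodes that become representatives. By Kruskal's algorithm, $F$ has $|\Pi_j|-|\Pi_{j-1}|$ edges with length in $(2^{-j},2^{1-j}]$. This is also the number of nodes with $j(u)=j$. Allowing one for the sink, we get

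$$\sum_{e\in F}x_e\le1+\sum_{u\in U}2^{1-j(u)}.\tag{8}$$

Next we construct a random pruning that has the edge probabilities $x_e$ and large entropy. Put $\mu_u=\nu(u\in I)$, so that $x_e=\mu_u-\mu_{u'}$ for $e=(u,u')$. For $u\in U$, let $C_u$ be its part in $\Pi_{j(u)}$. This part contains neither $s$ nor $z$. With independent uniform signs $\epsilon_u$, define

$$\boldsymbol\mu'=\boldsymbol\mu+\sum_{u\in U}2^{-j(u)-2}\,\epsilon_u\boldsymbol 1_{C_u}.$$

A part of $\Pi_j$ separates the endpoints of $e$ only if $2^{-j}<x_e$, and at most two parts per level do so. Hence the difference across $e$ changes by at most $2\sum_{j:\,2^{-j}<x_e}2^{-j-2}\le x_e$. So $\boldsymbol\mu'$ is non-increasing along edges, with $\mu'_s=1$ and $\mu'_z=0$.

For an independent $\tau$ uniform in $(0,1)$, the set $I'=\{u:\mu'_u>\tau\}$ is therefore an ideal. It contains $u$ with probability $\mu_u$, so its pruning $R'$ contains $e$ with probability $x_e$. Since the weights have product form, Gibbs' inequality gives

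$$\mathbb E_\nu\log_2(1/w_R)=\mathbb E\log_2(1/w_{R'})\ge\mathrm{Ent}(I'),\tag{9}$$

where $\mathrm{Ent}$ is the entropy in bits.

Reveal the bits $[u\in I']$ for $u\in U$ in order of increasing $j(u)$. A node revealed before $u$ represents another part of $\Pi_{j(u)}$, so its bit does not depend on $\epsilon_u$. The conditional entropy of the bit of $u$ is thus at least its entropy given $\tau$ and all signs except $\epsilon_u$. Given those signs, the two possible values of $\mu'_u$ lie in $[0,1]$ and differ by $2^{-j(u)-1}$. If $\tau$ falls between them, the bit is a fair coin. Hence

$$\mathrm{Ent}(I')\ge\sum_{u\in U}2^{-j(u)-1}.$$

Together with (8) and (9), this proves (7). □

Such a distribution can be found without knowing $K$. We minimize

$$\max_R\sum_{e\in R}(\zeta_e+4\log_2v_e)$$

over $\boldsymbol\zeta$ in the spanning tree polytope. This objective differs from $\max_R(\zeta(R)-4\log_2(1/w_R))$ by a constant, and a minimum cut gives its value and a subgradient. The ellipsoid method [GLS88] finds a minimizer in polynomial time and writes it as a convex combination of at most $m+1$ trees. Rounding the numbers $4\log_2v_e$ to multiples of $1/m$ beforehand increases the bound of Lemma 6 by at most one.

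Each tree $F$ gives a scheme as follows. Walk around $F$, traversing each edge twice, for $2n+2$ steps in total. The blocks are the edge sets of the dyadic segments of this walk, that is, of the steps $i2^j+1,\dots,(i+1)2^j$. Put $\ell=1+\lfloor\log_2(2n+2)\rfloor$. Every edge is in at most $2\ell$ blocks, and every segment of the walk is a union of at most $2\ell$ dyadic segments.

We run one copy of the sampling algorithm per tree, with $\lambda=8\ell+4$ and $\alpha=1/2$. The outputs of the copies are mixed by the direct multiplicative update, with the probabilities of the trees as initial weights.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every digraph and all edge weights, this algorithm runs in time polynomial in the input size and $t$, and with probability at least $1-\delta$,*

$$\mathrm{Reg}_T(R)\le C(\log m)^2\Bigl(1+\ln\frac1{w_R}\Bigr)+\ln\frac1\delta$$

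*for all $T$ and $R$.*

*Proof.* Each scheme has Property 1. To check Property 2, fix a pruning $R$ and a node $u$. The walk visits $s$ and $z$, so it traverses an edge of $R$. Take a visit to $u$, a nearest step on an edge $f\in R$, and the possibly empty segment between them. This segment avoids $R$ and is a union of at most $2\ell$ blocks. By (1), any pruning that contains $f$ and avoids these blocks puts $u$ on the same side as $R$ does. Doing this for both endpoints of $e\in R$ gives Property 2 with $r=4\ell+2$.

Thus $\lambda=2r$, and the copy for $F$ has

$$D(R)=O\bigl(\ell\ln(1/w_R)+\ell^2|R\cap F|\bigr).$$

Apply Lemma 4 to each copy with failure probability $\delta/(m+1)$. For any $R$, Markov's inequality shows that the trees with $|R\cap F|\le4+8\log_2(1/w_R)$ have total initial weight at least $1/2$. The product $\prod_t\boldsymbol q_t\cdot\boldsymbol b_t$ of the mixture is the average of the products of the copies under the initial weights. So the regret of the mixture exceeds the largest regret among these trees by at most $\ln2$. Since $\ell=O(\log m)$, the theorem follows. □

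### 5.2 Series Parallel Components

Series and parallel reductions turn $G$ into a core $G^\circ$, in which each edge $f$ stands for a series parallel digraph $H_f$. An ideal contains all of $H_f$ if it contains both terminals, and none of $H_f$ if it contains neither. So by Lemma 1, a pruning $R$ of $G$ consists of a pruning $R^\circ$ of the core and a pruning $R_f$ of $H_f$ for each $f\in R^\circ$.

Give $f$ the weight $\sum_{R_f}\prod_{e\in R_f}v_e$, which is a path kernel of the dual of $H_f$. The normalized weights then factor as

$$w_R=w^\circ_{R^\circ}\prod_{f\in R^\circ}w^f_{R_f}.$$

Inside each $H_f$, run the exact update of [TW02, Theorem 1] on the trials whose path crosses $H_f$. Pass its value of $\boldsymbol q\cdot\boldsymbol b$ as the factor of $f$ to any of our algorithms on the core. (If all prunings of $H_f$ have lost their weight, its later outputs can be arbitrary.) The output on $G$ is the product of the outer and inner probabilities.

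The loss of this algorithm equals the loss on the core, and the regret inside $H_f$ is at most $\ln(1/w^f_{R_f})$. Therefore

$$\mathrm{Reg}_T(R)\le\mathrm{Reg}^\circ_T(R^\circ)+\ln\frac{w^\circ_{R^\circ}}{w_R}.$$

So the overhead in our theorems is paid on the core only. If $G$ is series parallel, the core is a single edge and has no regret. We then recover the algorithm of [TW02] and the bound $\ln(1/w_R)$.

## 6 Lower Bounds

Nature can *query* an inner node $u$. It presents a path through $u$ on which the edges before $u$ predict zero and the edges after $u$ predict one. The pruning with ideal $I$ then predicts $[u\in I]$.

For the square loss we use a theorem of Linial and Saks [LS85]: every non-empty finite partial order has an element that belongs to a fraction between $\delta_0$ and $1-\delta_0$ of its down-sets, where $\delta_0=(3-\log_25)/4>1/6$.

**Theorem 5.** *The following hold for every digraph and every randomized algorithm.*

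*(a) Some sequence of $n$ trials forces expected regret at least $\ln N$. If the expected regret is at most $\ln N$ on all sequences of $n$ trials, then with probability one $N$ can be computed from the outputs on one fixed sequence.*

*(b) For the square loss, some sequence of $T$ trials forces the expected loss to exceed that of the best pruning by at least $\frac14\min\{T,\log_6N\}$.*

*Proof.* (a) Query all inner nodes in a fixed order, and answer according to an ideal $I$. Give factor one to the edges that predict correctly and zero to the others. Fix the random choices of the algorithm and let $A(I)=\prod_t\boldsymbol q_t\cdot\boldsymbol b_t$. The regret against $I$ is $-\ln A(I)$.

In each trial the factor vectors for the two answers add up to the all-ones vector, so $\sum_IA(I)\le1$. By Jensen's inequality, the average of $-\ln A(I)$ over all ideals is at least $\ln N$, with equality only if $A(I)=1/N$ for every $I$. Taking expectations proves the first claim. Under the hypothesis of the second claim, equality holds almost surely, so $N=1/A(\{s\})$.

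(b) After some queries, the consistent ideals correspond to the down-sets of the order on the nodes whose answer is not yet implied. While at least two ideals remain, query the element given by the theorem of Linial and Saks, and answer by a fair coin. Either answer keeps at least a sixth of the ideals, so this lasts for at least $\min\{T,\log_6N\}$ trials. Each such trial costs the algorithm at least $1/4$ in expectation, and a consistent pruning has no loss. In any remaining trials, let all edges predict correctly. Averaging over the coins gives a fixed sequence. □

Every finite partial order is the reachability order of the inner nodes of some digraph. Counting its down-sets, or equivalently its antichains, is #P-complete [PB83]. So by (a), keeping the exact bound $\ln N$ on all digraphs is #P-hard, whatever method is used.

## 7 Conclusion

We showed that the regret of the multiplicative update over all prunings can be matched on every digraph in polynomial time, up to a constant factor, although the kernel is #P-hard. The edges still receive multiplicative factors. Normalization is replaced by minimum cuts under a perturbation of few edges, taken from a path cover or from a spanning tree adapted to the initial weights.

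For arbitrary initial weights we lose a factor $O(\log^2m)$, and we do not know whether a constant is possible. We also do not know whether regret $O(\ln N)$ can be attained on all digraphs in time per trial close to the length of the path, as it can on series parallel digraphs.
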